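# Affine acceleration and nonlinear divergence of the general inertial Mann algorithm for strict pseudo-contractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast the general inertial Mann algorithm can be for $k$-strict pseudo-contractive mappings in Hilbert spaces. The algorithm starts from rest and its parameters are prescribed in advance. Both inertial parameters lie in $[0,\eta]$ with $\eta<1$ fixed, and the relaxation parameters lie in $[0,1]$. Put $L=1/(1-k)$. For $n\ge L^2$, we prove that the best worst-case residual of the $n$th iterate lies between constant multiples of $L/\sqrt{n(1+\log L)}$ and $L/\sqrt n$. The upper bound is attained without inertia. For affine mappings and large $n$, in contrast, the factor $L$ can be replaced by a smaller power of $L$ if and only if $\eta>1/2$. A dichotomy links the two results: parameters that beat our lower bound on affine mappings at a step $n\ge L^2$ give a residual of at least $Le^{n/L^2}$ on some piecewise affine mapping. In particular, for $k$ close to $1$, our accelerated algorithm converges for every affine mapping of the class with a fixed point, but has unbounded iterates for a nonlinear one.

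**Keywords:** Mann algorithm; Inertia; $k$-strict pseudo-contractive mapping; Rate of convergence; Lower bound

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and let $k\in[0,1)$. Following Browder and Petryshyn [4], we call $S:\mathcal H\to\mathcal H$ *$k$-strict pseudo-contractive* when

$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2\qquad(x,y\in\mathcal H).$$

We write $\operatorname{Fix}(S)$ for its fixed point set and put

$$L=\frac1{1-k},\qquad \Lambda=1+\log L .$$

The Mann algorithm $x_{n+1}=(1-\psi_n)x_n+\psi_nSx_n$ is the standard method for this class [13, 14]. With $\psi_n=(1-k)/2$, it iterates a firmly nonexpansive mapping, and a classical estimate [3] gives

$$\|x_n-Sx_n\|\le\frac{2L}{\sqrt{n+1}}\,\|x_0-x^*\|\qquad(x^*\in\operatorname{Fix}(S)).\tag{1}$$

Inertial terms were added in order to speed this method up. Maingé [12] used one extrapolation, and Dong, Cho and Rassias [6] allowed two. This gives the *general inertial Mann algorithm*

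$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=x_n+\phi_n(x_n-x_{n-1}),\\ x_{n+1}=(1-\psi_n)y_n+\psi_nSz_n.\end{cases}\tag{2}$$

With the same motivation, Gebregiorgis and Kumam [7] studied the weak convergence of (2) for $k$-strict pseudo-contractive mappings. Their hypotheses include $\theta_n,\phi_n\in[0,\eta]$ for some $\eta<1$, and $\psi_n\le1-k$. They give no rate, and their examples are affine. We ask whether any choice of such inertial parameters improves on (1), even if $\psi_n$ may be much larger than $1-k$.

Fix $\eta\in[0,1)$. A *schedule* is a sequence $(\theta_j,\phi_j,\psi_j)_{j\ge0}$ with

$$\theta_j,\phi_j\in[0,\eta],\qquad\psi_j\in[0,1].$$

It may depend on $k$, on $\eta$ and on the number of steps, but not on $S$ or on the iterates. No monotonicity is required. We always take $x_{-1}=x_0$. Given $k$ and a schedule, let $E_n$ be the least constant such that

$$\|x_n-Sx_n\|\le E_n\|x_0-x^*\|$$

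for all $\mathcal H$, all $k$-strict pseudo-contractive $S$, all $x_0$ and all $x^*\in\operatorname{Fix}(S)$. Let $E_n^{\rm aff}$ be the same constant for affine $S$. We prove the following, with positive constants that depend only on $\eta$.

1. Every schedule has $E_n\ge cL/\sqrt{n\Lambda}$ for $n\ge L^2$. In this range the Mann algorithm is therefore optimal in both $n$ and $k$, up to a factor of order $\sqrt\Lambda$.
2. If $\eta>1/2$, a periodic schedule has $E_n^{\rm aff}\le CL^{1-\delta}/\sqrt n$ at the end of each period. If $\eta\le1/2$, every schedule has $E_n^{\rm aff}\ge cL/\sqrt n$ for $n\ge L^4$.
3. If $E_n^{\rm aff}<cL/\sqrt{n\Lambda}$ for infinitely many $n$, then the iterates are unbounded for some $k$-strict pseudo-contractive mapping with a fixed point.

Earlier work measures the limits of Mann and inertial iterations mainly through rotations and spiral trajectories [5, 9, 16]. By the second result, no affine example can prove the first when $\eta>1/2$. The lower bound of Park and Ryu [15], which covers much more general algorithms, gives only $E_n\ge2L/(n+1)$. Yang et al. [19] attain the order $1/n$ with (2) for nonexpansive mappings, and they show that the fast algorithm of Boţ and Nguyen [2] also has this form. In both cases the parameters $\phi_j$ grow with the number of steps, so some bound on them is necessary for our first result.

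The difficulty comes from long steps $\psi_j\gg1-k$. Long steps do accelerate gradient descent on nonlinear convex functions [1], and they accelerate extragradient methods on biaffine saddle problems [18]. We take from [18] the idea of distributing them according to a power law. Our nonlinear example uses an idea of Ma and Chen [10] and Ma and Zhang [11], who prove lower bounds in convex minimization by passing the motion to a new coordinate at selected steps. Here the chain is used to produce exponential growth, and Lemma 4 shows that the steps which make it grow are the ones needed for a gain on affine mappings. A related conflict between quadratic and nonlinear behavior is known for the heavy-ball method with constant parameters on strongly convex functions [8].

Section 2 contains the notation and the lemmas. Section 3 treats arbitrary $k$-strict pseudo-contractive mappings, and Section 4 treats affine ones. Section 5 summarizes the results and states what remains open.

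## 2 Preliminaries

The letters $c$ and $C$ denote positive constants that depend only on $\eta$. Their values may change from line to line.

Put $A=(1-k)(I-S)$. Expanding the squares shows that $S$ is $k$-strict pseudo-contractive if and only if

$$\|Ax-Ay\|^2\le2\langle Ax-Ay,x-y\rangle\qquad(x,y\in\mathcal H),\tag{3}$$

that is, if and only if $I-A$ is nonexpansive. With $v_j=x_j-x_{j-1}$, algorithm (2) becomes

$$v_0=0,\qquad z_j=x_j+\phi_jv_j,\qquad v_{j+1}=\Omega_jv_j-\lambda_jAz_j,\tag{4}$$

where

$$\Omega_j=(1-\psi_j)\theta_j+\psi_j\phi_j\in[0,\eta],\qquad\lambda_j=L\psi_j\in[0,L].$$

Fix $n\ge1$. Since $\phi_n$ does not affect $x_n$, we set $\phi_n=0$, so that $z_n=x_n$. Solving (4), with empty products equal to $1$, gives

$$z_j=x_0-\sum_{i<j}h_{ji}Az_i,\qquad h_{ji}=\lambda_i\Big(\sum_{l=i}^{j-1}\Omega_{i+1}\cdots\Omega_l+\phi_j\Omega_{i+1}\cdots\Omega_{j-1}\Big).\tag{5}$$

In particular,

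$$\lambda_i\le h_{ji}\le\frac{\lambda_i}{1-\eta}\qquad(0\le i<j\le n).\tag{6}$$

The following numbers describe (4) when $A$ is constant:

$$u_0=0,\qquad u_{j+1}=\Omega_ju_j+\lambda_j,\qquad X_j=\sum_{i\le j}u_i,\qquad Z_j=X_j+\phi_ju_j=\sum_{i<j}h_{ji}.$$

Note that $u_j\le L/(1-\eta)$. For $0\le j<n$, put

$$R_j=\sum_{l=j}^{n-1}\Omega_{j+1}\cdots\Omega_l,\qquad w_j=\lambda_jR_j=h_{nj},\qquad N_j=\Omega_jR_ju_j,$$

and let $N_n=0$. Then $N_0=0$ and

$$N_j+w_j=R_ju_{j+1}=u_{j+1}+N_{j+1}.\tag{7}$$

We define

$$\tau=\sum_{j<n}w_j,\qquad Q=\sum_{j<n}w_j(w_j+2N_j),\qquad\Delta=2\sum_{j<n}w_j\phi_ju_j-Q .$$

Squaring (7) and summing gives $Q=\sum_{j\le n}u_j(u_j+2N_j)$. Hence

$$\sum\lambda_j^2\le\sum w_j^2\le Q,\qquad\sum u_j^2\le Q,\qquad2\sum u_jN_j\le Q.\tag{8}$$

If $A$ is linear, then $x_n=p_n(A)x_0$ for a real polynomial $p_n$ of degree at most $n$. By (5),

$$p_n(a)=1-\tau a+a^2\sum_{j<n}w_jZ_j+O(a^3).$$

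By (7), $\sum_{i<j}w_i=X_j+N_j$, and so $\tau^2=Q+2\sum_{j<n}w_jX_j$. Therefore

$$\log p_n(a)=-\tau a+\tfrac12\Delta a^2+O(a^3)\qquad(a\to0).\tag{9}$$

**Lemma 1** *We have*

$$E_n^{\rm aff}=L\max\{|a\,p_n(a)|:a\in\mathbb C,\ |1-a|\le1\},$$

*and this value is attained by a linear mapping of the plane.*

*Proof* After translating $x^*$ to the origin, $A$ is linear and $\|I-A\|\le1$. Von Neumann's inequality [17] states that $\|g(T)\|\le\max_{|\zeta|\le1}|g(\zeta)|$ for every polynomial $g$ and every linear operator $T$ with $\|T\|\le1$ on a complex Hilbert space. Applying it to the complexification of $I-A$ gives the upper bound. Multiplication by a maximizing $a$ on $\mathbb C=\mathbb R^2$ gives equality. □

**Lemma 2** *If $n\ge L^2$ and $E_n^{\rm aff}\le L$, then*

$$\sum_{j<n}\lambda_j\le6n,\qquad\tau\le Cn,\qquad Q\le CLn.$$

*Proof* The polynomial $ap_n(a)$ has degree at most $n+1$ and is bounded by $1$ on $|1-a|\le1$. By the maximum principle, $|ap_n(a)|\le|1-a|^{n+1}$ outside this disk.

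Run (4) on $\mathbb R$ with $Ax=-x/L$ and $x_0=1$. By induction, $v_j\ge0$ and $x_{j+1}\ge(1+\lambda_j/L)x_j$. Thus

$$\prod_{j<n}(1+\lambda_j/L)\le p_n(-1/L)\le L(1+1/L)^{n+1}.$$

Since $\log(1+t)\ge t/2$ on $[0,1]$, we obtain $\sum\lambda_j\le2L\log L+2(n+1)\le6n$. The other two bounds follow from $w_j\le\lambda_j/(1-\eta)$ and $w_j+2N_j\le CL$. □

**Lemma 3** *There are $s_0\in(0,1]$ and $C_1>0$, depending only on $\eta$, such that*

$$E_n^{\rm aff}\ge Ls\exp\Big(-\frac{s^2}2\big(\tau+\Delta+C_1LsQ\big)\Big)\qquad(0<s\le s_0/L).$$

*Proof* We make the remainder in (9) uniform. Put

$$\bar\eta=\frac{1+\eta}2,\qquad\vartheta=\max\Big\{\frac\eta{\bar\eta},\frac34\Big\}<1,\qquad s_0=\frac{(1-\vartheta)(1-\bar\eta)}2 .$$

Let $U_0=0$ and $U_{j+1}=\bar\eta U_j+\lambda_j$. Young's convolution inequality and (8) give $\sum_{j\le n}U_j^2\le CQ$. Let $|a|\le s_0/L$. Since $U_j\le L/(1-\bar\eta)$, we have $2|a|U_j\le1-\vartheta\le1/4$.

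Run (4) on $\mathbb C$ with $Ax=ax$ and $x_0=1$. We claim that $x_j\ne0$ and that $q_j=v_j/x_j$ satisfies $|q_j|\le2|a|U_j$. This holds for $j=0$. If it holds for $j$, then

$$r_{j+1}:=\frac{x_{j+1}}{x_j}-1=\Omega_jq_j-\lambda_ja(1+\phi_jq_j)$$

satisfies

$$|r_{j+1}|\le2\eta|a|U_j+\tfrac54|a|\lambda_j\le2\vartheta|a|U_{j+1}\le1-\vartheta.$$

Thus $|1+r_{j+1}|\ge\vartheta$. Since $q_{j+1}=r_{j+1}/(1+r_{j+1})$, the claim follows.

Next,

$$q_{j+1}+au_{j+1}=\Omega_j(q_j+au_j)-\lambda_j\phi_jaq_j-r_{j+1}q_{j+1}.$$

The last two terms have total modulus at most $8|a|^2U_{j+1}^2$, because $\lambda_j\le U_{j+1}$ and $U_j\le2U_{j+1}$. Summing and using $\Omega_j\le\eta$, we get $\sum_{j\le n}|q_j+au_j|\le CQ|a|^2$.

The function $\log p_n(a)=-\sum_{j=1}^n\log(1-q_j)$ is holomorphic for $|a|\le s_0/L$, and $|\log(1-q_j)+q_j|\le|q_j|^2$. Also $\sum_{j\le n}u_j=\tau$ by (7). It follows that

$$g(a)=\frac{\log p_n(a)+\tau a}{a^2}$$

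is holomorphic and bounded by $CQ$ on this disk. By (9), $g(0)=\Delta/2$. The Schwarz lemma now gives

$$\big|\log p_n(a)+\tau a-\tfrac12\Delta a^2\big|\le CLQ|a|^3.$$

Choose $a$ with $|1-a|=1$ and $|a|=s$. Then $\operatorname{Re}a=s^2/2$ and $\operatorname{Re}a^2=s^4/2-s^2$. Taking real parts, and using $|\Delta|\le CQ$ and Lemma 1, completes the proof. □

By Lemmas 2 and 3, a gain on affine mappings is governed by $\Delta$. We now show that a positive $\Delta$ must come from steps at which $Z_j$ exceeds all its earlier values. Put $\nu_0=0$ and

$$\nu_j=\min\Big\{\phi_ju_j,\ \big(Z_j-\max_{i<j}Z_i\big)_+\Big\}\qquad(1\le j<n),$$

where $t_+=\max\{t,0\}$. Let

$$\varepsilon=\frac{1-\eta}2,\qquad G=\{0\le j<n:\lambda_j\ge\varepsilon\Omega_ju_j\}.$$

**Lemma 4** *Every schedule satisfies*

$$\Delta\le\frac2{1-\eta}\sum_{j\in G}\lambda_j\nu_j-\varepsilon Q .$$

*Proof* Put $\mu_j=\phi_ju_j-\nu_j$ and $Y_j=\max_{i\le j}Z_i-X_j$, so that $\mu_0=Y_0=0$. We claim that

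$$Y_j^2-Y_{j-1}^2\le\phi_j^2u_j^2-4\mu_j^2\qquad(1\le j<n).\tag{10}$$

Write $y=Y_{j-1}-u_j$ and $b=\phi_ju_j$. Then $Y_j=\max\{y,b\}$ and $\mu_j=\min\{y_+,b\}$.

If $y\le0$, then $Y_j=b$ and $\mu_j=0$, so (10) holds. If $y>0$, then $Y_{j-1}=y+u_j\ge y+b=Y_j+\mu_j$. Since $\mu_j\le Y_j$ and $\mu_j\le b$,

$$Y_{j-1}^2-Y_j^2\ge3\mu_j^2\ge4\mu_j^2-b^2.$$

This proves (10).

Summing (10) and using (8) gives $4\sum\mu_j^2\le\eta^2Q$. The Cauchy–Schwarz inequality then gives $2\sum w_j\mu_j\le\eta Q$. For $j\notin G$ we have $w_j\le\varepsilon N_j$ and $\nu_j\le u_j$, so $2\sum_{j\notin G}w_j\nu_j\le\varepsilon Q$ by (8). Therefore

$$\Delta=2\sum w_j\mu_j+2\sum w_j\nu_j-Q\le2\sum_{j\in G}w_j\nu_j-(1-\eta-\varepsilon)Q.$$

Since $1-\eta-\varepsilon=\varepsilon$ and $w_j\le\lambda_j/(1-\eta)$, the lemma follows. □

The last lemma constructs the nonlinear mappings. Take integers

$$-1=j_0<j_1<\dots<j_m<j_{m+1}=n,\qquad j_b\ge j_{b-1}+2\quad(1\le b\le m).$$

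For $0\le b\le m$, put

$$\sigma_b(j)=\sum_{j_b<i<j}h_{ji}\quad(j_b<j\le j_{b+1}),\qquad H_b=1+\frac1{1-\eta}\sum_{j_b<i<j_{b+1}}\lambda_i .$$

By (6), $0\le\sigma_b(j)\le H_b-1$. For $1\le b\le m$, put

$$\kappa_b=\sigma_{b-1}(j_b)-\max_{j_{b-1}<j<j_b}\sigma_{b-1}(j).$$

**Lemma 5** *Suppose that $\lambda_{j_b}\kappa_b>0$ for $1\le b\le m$. Then there are a piecewise affine mapping $A$ on $\mathbb R^{2m+2}$ and a unit vector $x_0$ such that $A$ satisfies (3), $A0=0$, and*

$$\|Ax_n\|\ge\frac1{2H_0}\prod_{b=1}^m\frac{\lambda_{j_b}\kappa_b}{4H_b}.$$

*Moreover, $A$ is the gradient of a convex function.*

*Proof* Let $e_0,e_0',\dots,e_m,e_m'$ be an orthonormal basis. Write $\alpha_b(x)=\langle x,e_b\rangle$ and $\beta_b(x)=\langle x,e_b'\rangle$, and take $x_0=e_0$. Define

$$\gamma_0=\frac1{2H_0},\qquad\gamma_b=\frac{\lambda_{j_b}\kappa_b}{4H_b}\gamma_{b-1}\quad(1\le b\le m),\qquad t_b=\gamma_b\max_{j_b<j<j_{b+1}}\sigma_b(j)\quad(0\le b<m).$$

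Let

$$f_b=\min\big\{\gamma_b,\tfrac12(\alpha_b+\beta_b)_+\big\}\quad(0\le b\le m),\qquad g_b=\tfrac12(-\beta_b-\alpha_{b+1}-t_b)_+\quad(0\le b<m),$$

and $g_{-1}=g_m=0$. Set $A=A_1+A_2$, where

$$A_1x=\sum_{b=0}^mf_b(x)(e_b+e_b'),\qquad A_2x=-\sum_{b=0}^{m-1}g_b(x)(e_b'+e_{b+1}).$$

The coordinate $\beta_b$ will act as a clock. It first passes the level $-t_b$ at step $j_{b+1}$. The resulting push on $\alpha_{b+1}$ starts the next clock.

Each $A_i$ is a sum of terms $\chi(\langle x,d\rangle/2)\,d$, where the vectors $d$ are mutually orthogonal, $\|d\|^2=2$, and each $\chi$ is nondecreasing and $1$-Lipschitz. Hence $A_i$ is the gradient of a convex function, and

$$\|A_ix-A_iy\|^2\le\langle A_ix-A_iy,x-y\rangle .$$

Adding these inequalities and using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ gives (3). Since $t_b\ge0$, we have $A0=0$.

By (5),

$$\alpha_b(z_j)=\alpha_b(x_0)+\sum_{i<j}h_{ji}(g_{b-1}-f_b)(z_i),\qquad\beta_b(z_j)=\sum_{i<j}h_{ji}(g_b-f_b)(z_i).\tag{11}$$

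We prove by induction on $j$ that the following statements hold whenever $j_b<j\le j_{b+1}$:

1. $f_{b'}(z_j)=g_{b'}(z_j)=0$ for all $b'>b$.
2. $f_b(z_j)=\gamma_b$.
3. If $b<m$, then $g_b(z_j)=0$ for $j<j_{b+1}$, and $g_b(z_j)=\gamma_b\kappa_{b+1}/2$ for $j=j_{b+1}$.

Assume them at all earlier indices. By (11), $\alpha_{b'}(z_j)=\beta_{b'}(z_j)=0$ for $b'>b$. This proves statement 1.

The same formula gives $\beta_b(z_j)=-\gamma_b\sigma_b(j)$. Hence $g_b(z_j)=\frac12(\gamma_b\sigma_b(j)-t_b)_+$ if $b<m$. This proves statement 3.

For $b\ge1$, the function $g_{b-1}$ is nonnegative everywhere. We keep only its contribution at $i=j_b$ in (11) and use (6):

$$\alpha_b(z_j)\ge\tfrac12\lambda_{j_b}\gamma_{b-1}\kappa_b-\gamma_b\sigma_b(j)=2H_b\gamma_b-\gamma_b\sigma_b(j).$$

The same lower bound holds for $b=0$, because $\alpha_0(x_0)=1=2H_0\gamma_0$. Thus

$$\tfrac12(\alpha_b+\beta_b)(z_j)\ge\gamma_b\big(H_b-\sigma_b(j)\big)\ge\gamma_b,$$

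which proves statement 2.

Taking $j=n$, we obtain $\langle Ax_n,e_m'\rangle=f_m(z_n)=\gamma_m$. □

## 3 General inertial Mann algorithm for $k$-strict pseudo-contractive mappings

In this section, we show that a schedule is either slow on a linear mapping of the plane or exponentially unstable on a nonlinear mapping.

**Theorem 1** *For every $\eta\in[0,1)$ there is $c_*\in(0,1]$ with the following property. For every $k\in[0,1)$, every schedule and every $n\ge L^2$, at least one of these statements holds:*

(a) *There are a linear $k$-strict pseudo-contractive mapping $S$ on $\mathbb R^2$ and a unit vector $x_0$ such that*

$$\|x_n-Sx_n\|\ge\frac{c_*L}{\sqrt{n\Lambda}}.$$

(b) *There are a piecewise affine $k$-strict pseudo-contractive mapping $S$ on $\mathbb R^d$, with $d\le n+2$ and $S0=0$, and a unit vector $x_0$ such that*

$$\|x_n-Sx_n\|\ge L\,e^{n/L^2}.$$

*Moreover, $I-S$ is the gradient of a convex function.*

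*Proof* Suppose that (b) fails. By Lemma 1, it suffices to prove $E_n^{\rm aff}\ge c_*L/\sqrt{n\Lambda}$. We may assume that $E_n^{\rm aff}\le L$, so that Lemma 2 applies.

*Step 1: selection of indices.* For $t>0$, let $M(t)$ be the number of $j\in G$ with $\lambda_j\nu_j\ge t$. List these indices as $i_1<\dots<i_{M(t)}$, and put

$$m=\lfloor M(t)/2\rfloor,\qquad j_b=i_{2b}\quad(1\le b\le m).$$

Suppose that $m\ge1$. With $j_0=-1$, the index $i_{2b-1}$ lies strictly between $j_{b-1}$ and $j_b$. We claim that

$$\kappa_b\ge\frac\varepsilon2\,\nu_{j_b}\qquad(1\le b\le m).\tag{12}$$

Fix $b$ and write $j=j_b$. Define $\tilde u_{j_{b-1}+1}=0$ and $\tilde u_{l+1}=\Omega_l\tilde u_l+\lambda_l$. For $j_{b-1}<l\le j$ we then have $0\le\tilde u_l\le u_l$ and

$$\sigma_{b-1}(l)=\sum_{j_{b-1}<i\le l}\tilde u_i+\phi_l\tilde u_l .$$

Let $\xi_l=\tilde u_l/u_l$, with $\xi_l=1$ if $u_l=0$. Since

$$u_{l+1}-\tilde u_{l+1}=\Omega_l(u_l-\tilde u_l)\quad\text{and}\quad u_{l+1}\ge\Omega_lu_l,$$

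the sequence $\xi_l$ is nondecreasing. The index $l=i_{2b-1}$ belongs to $G$ and has $\lambda_l>0$. Therefore

$$\xi_j\ge\xi_{l+1}\ge\frac{\lambda_l}{\Omega_lu_l+\lambda_l}\ge\frac\varepsilon{1+\varepsilon}\ge\frac\varepsilon2 .$$

Now let $j_{b-1}<i<j$. Since $\nu_j>0$, we have $Z_j-Z_i\ge\nu_j$ and $u_j\ge\nu_j$. By the monotonicity of $\xi$,

$$\begin{aligned}\sigma_{b-1}(j)-\sigma_{b-1}(i)&=\sum_{l=i+1}^j\xi_lu_l+\xi_j\phi_ju_j-\xi_i\phi_iu_i\\&\ge\xi_i(Z_j-Z_i)+(\xi_j-\xi_i)u_j\ \ge\ \xi_j\nu_j .\end{aligned}$$

This proves (12).

*Step 2: a bound on $M(t)$.* Put $B=7/(1-\eta)$. By Lemma 2, $\sum_{b=0}^mH_b\le Bn$. We apply Lemma 5, which gives a $k$-strict pseudo-contractive mapping $S=I-LA$ in dimension $2m+2\le n+2$. Since (b) fails, (12) and the arithmetic–geometric mean inequality yield

$$e^{n/L^2}>\|Ax_n\|\ge\frac1{2Bn}\Big(\frac{\varepsilon tm}{8Bn}\Big)^m .$$

Hence either $m\le16Bn/(\varepsilon t)$, or

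$$m\log2\le\frac n{L^2}+\log(2B)+2\log L+\log\frac n{L^2}\le\frac{Cn\Lambda}{L^2}.$$

The last inequality uses $n\ge L^2$. As $M(t)\le2m+1$, we obtain

$$M(t)\le C\Big(\frac nt+\frac{n\Lambda}{L^2}\Big)\qquad(t>0).\tag{13}$$

This bound also holds when $m=0$.

*Step 3: conclusion.* We have $M(t)\le n$ and $\lambda_j\nu_j\le L^2/(1-\eta)$. So (13) gives

$$\sum_{j\in G}\lambda_j\nu_j=\int_0^\infty M(t)\,dt\le n+\int_1^{L^2/(1-\eta)}M(t)\,dt\le Cn\Lambda .$$

By Lemmas 2 and 4,

$$\tau+\Delta\le Cn\Lambda-\varepsilon Q .$$

Take $s=c_1/\sqrt{n\Lambda}$ with $c_1=\min\{s_0,\varepsilon/C_1\}$. Since $n\ge L^2$, we have $s\le s_0/L$ and $C_1Ls\le\varepsilon$. Lemma 3 now gives

$$E_n^{\rm aff}\ge Ls\exp(-Cs^2n\Lambda)\ge\frac{c_*L}{\sqrt{n\Lambda}}.\qquad\square$$

**Corollary 1** *For $n\ge L^2$, the infimum of $E_n$ over all schedules satisfies*

$$\frac{c_*}{(1-k)\sqrt{n\big(1+\log\frac1{1-k}\big)}}\le\inf E_n\le\frac2{(1-k)\sqrt{n+1}} .$$

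*Proof* Each alternative of Theorem 1 implies the lower bound. For the upper bound, take $\theta_j=\phi_j=0$ and $\psi_j=(1-k)/2$, so that $x_{j+1}=x_j-\frac12Ax_j$. By (3), $\|Ax_j\|$ is nonincreasing and

$$\|x_{j+1}-x^*\|^2\le\|x_j-x^*\|^2-\tfrac14\|Ax_j\|^2.$$

Summing over $0\le j\le n$ gives (1). □

**Corollary 2** *Fix $k$ and a schedule, and suppose that $E_n^{\rm aff}<c_*L/\sqrt{n\Lambda}$ for infinitely many $n$. Then there are a $k$-strict pseudo-contractive mapping $S$ on $\ell^2$ with $S0=0$ and a point $x_0$ for which the sequence generated by (2) is unbounded.*

*Proof* Let $\mathcal N$ be the set of such $n$ with $n\ge L^2$. For $n\in\mathcal N$, alternative (b) provides a mapping $I-LA^{(n)}$ and a unit vector $x_0^{(n)}$. Put $d_n=e^{-n/(2L^2)}$. On the Hilbert direct sum of the corresponding spaces, define

$$Ax=\big(d_nA^{(n)}(x^{(n)}/d_n)\big)_{n\in\mathcal N},\qquad x_0=\big(d_nx_0^{(n)}\big)_{n\in\mathcal N}.$$

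Each component of $A$ satisfies (3) and vanishes at $0$. Hence $A$ is well defined, satisfies (3), and has $\|Ax\|\le2\|x\|$. The algorithm for $S=I-LA$ acts on each component separately. Therefore

$$2\|x_n\|\ge\|Ax_n\|\ge d_ne^{n/L^2}=e^{n/(2L^2)}\qquad(n\in\mathcal N).\qquad\square$$

**Remark** Suppose that some conditions on a schedule guarantee weak convergence for every $k$-strict pseudo-contractive mapping with a fixed point. By Corollary 2, they force $E_n^{\rm aff}\ge c_*L/\sqrt{n\Lambda}$ for all large $n$. This holds however the convergence theorem is proved.

## 4 General inertial Mann algorithm for affine $k$-strict pseudo-contractive mappings

In this section, we show that alternative (a) of Theorem 1 can fail, and we find the amount of inertia needed to gain a power of $L$.

**Theorem 2** *Let $\eta\in[0,1)$. The following statements hold for every $k\in[0,1)$, with positive constants $c$, $C$ and $\delta$ that depend only on $\eta$.*

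(i) *If $\eta>1/2$, there is a periodic schedule, of period at most $CL^{2-2\delta}$, such that*

$$E_n^{\rm aff}\le\frac{CL^{1-\delta}}{\sqrt n}$$

*for every positive multiple $n$ of the period. Its iterates converge strongly to a fixed point for every affine $k$-strict pseudo-contractive mapping that has one.*

(ii) *If $\eta\le1/2$, every schedule has $E_n^{\rm aff}\ge cL/\sqrt n$ for $n\ge L^4$. If $\eta<1/2$, this holds for $n\ge L^2$.*

(iii) *Every schedule has $E_n^{\rm aff}\ge c\sqrt{L/n}$ for $n\ge L^2$.*

*Proof* (i) *Step 1: one block.* Consider $d$ steps of (4) with

$$\lambda_j=1,\qquad\Omega_0=\phi_0=0,\qquad\Omega_j=\omega,\quad\phi_j=\eta\quad(1\le j<d).$$

Let $F$ be the corresponding polynomial $p_d$. For $\omega=0$ we have $\Delta=2\eta(d-1)-d$. Since $\eta>1/2$, we can fix $d$ so that this number is positive. By continuity, we can then fix $\omega\in(0,1/2]$ so that $\Delta>0$.

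By (9),

$$\log|F(z)|=-\tau\operatorname{Re}z+\Delta(\operatorname{Re}z)^2-\tfrac12\Delta|z|^2+O(|z|^3),$$

with $\tau>0$. Also $F(0)=1$. Hence there are $c_0,C_0>0$ and $r_0\in(0,1]$ such that

$$|F(z)|\le e^{-c_0|z|^2}\quad(\operatorname{Re}z\ge0,\ |z|\le r_0),\qquad|F(z)|\le e^{C_0|z|}\quad(z\in\mathbb C).\tag{14}$$

For $0<\psi\le\omega$, a *block of size $\psi$* consists of $d$ steps of (2) with relaxation parameter $\psi$. Its first step has $\theta=\phi=0$, and its other steps have

$$\phi=\eta,\qquad\theta=\frac{\omega-\psi\eta}{1-\psi}\in[0,\eta].$$

These steps have $\Omega=\omega$, and the first step discards the previous velocity. So for linear $A$, the block maps the current point $x$ to $F(L\psi A)x$.

*Step 2: one period.* Choose $K>2$, and then $\rho\in[3/2,2)$, such that

$$c_0r_0^2\log(K/2)\ge2(3C_0r_0+1),\qquad K^{1-2/\rho}\ge\tfrac12 .$$

Put $M=\lceil K(2\omega L/r_0)^\rho\rceil$. One period consists of the blocks of sizes $\omega i^{-1/\rho}$ for $1\le i\le M$. It has $dM\le CL^\rho$ steps, and its polynomial is

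$$P(a)=\prod_{i=1}^MF\big(\omega Li^{-1/\rho}a\big).$$

Let $|1-a|\le1$ and $r=\omega L|a|$. Then $\operatorname{Re}a\ge0$ and $r\le2\omega L$. We claim that

$$|P(a)|\le\exp\big(-\min\{c_0r^2,r\}\big).\tag{15}$$

If $r\le r_0$, this follows from the first bound in (14).

If $r>r_0$, put $y=(r/r_0)^\rho>1$, and note that $Ky\le M$. We apply the second bound in (14) to the factors with $i<y$, and the first to the others:

$$|P(a)|\le\exp\Big(C_0r\sum_{i<y}i^{-1/\rho}-c_0r^2\sum_{y\le i\le Ky}i^{-2/\rho}\Big).$$

The two sums satisfy

$$\sum_{i<y}i^{-1/\rho}\le3y^{1-1/\rho},\qquad\sum_{y\le i\le Ky}i^{-2/\rho}\ge(Ky)^{1-2/\rho}\sum_{y\le i\le Ky}\frac1i\ge\tfrac12y^{1-2/\rho}\log\frac K2 .$$

Since $r=r_0y^{1/\rho}$, the choice of $K$ gives $|P(a)|\le e^{-y}\le e^{-r}$. This proves (15).

*Step 3: repetition.* Let $n=JdM$ with $J\ge1$. By Lemma 1 and (15),

$$E_n^{\rm aff}\le\frac1\omega\sup_{r\ge0}r\,e^{-J\min\{c_0r^2,r\}}\le\frac C{\sqrt J}\le\frac{CL^{\rho/2}}{\sqrt n}.$$

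This is the required bound, with $\delta=1-\rho/2$.

To prove convergence, translate a fixed point to the origin. Since $\|I-A\|\le1$, we have $\mathcal H=\ker A\oplus\overline{\operatorname{ran}A}$. Von Neumann's inequality and (15) give $\|P(A)\|\le1$ and $\|P(A)^JA\|\to0$. Hence $P(A)^Jx_0$ converges to the projection of $x_0$ onto $\ker A$. Every iterate has the form $p_i(A)P(A)^Jx_0$ with $0\le i<dM$ and $p_i(0)=1$, so the whole sequence has the same limit.

(ii) We may assume that $E_n^{\rm aff}\le L$. Then Lemma 2 gives $\tau\le Cn$ and $Q\le CLn$. By (8) and the Cauchy–Schwarz inequality,

$$\Delta\le(2\eta-1)Q .\tag{16}$$

Take $s=c/\sqrt n$ with $c$ small. If $\eta<1/2$ and $n\ge L^2$, then $\Delta+C_1LsQ\le0$. If $\eta=1/2$ and $n\ge L^4$, then $\Delta\le0$ and $LsQ\le CL^2sn\le Cn$. In both cases, Lemma 3 gives $E_n^{\rm aff}\ge cL/\sqrt n$.

(iii) Again we may assume that $E_n^{\rm aff}\le L$. Take $s=s_0/\sqrt{Ln}\le s_0/L$. By Lemma 2 and (16), $\tau+\Delta+C_1LsQ\le CLn$. Lemma 3 gives the result. □

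**Corollary 3** *Let $1/2<\eta<1$. For all $k$ sufficiently close to $1$, the schedule of Theorem 2(i) has both of the following properties. It converges strongly for every affine $k$-strict pseudo-contractive mapping with a fixed point. It generates an unbounded sequence for some nonlinear $k$-strict pseudo-contractive mapping on $\ell^2$ with a fixed point.*

*Proof* For large $L$ we have $CL^{1-\delta}<c_*L/\sqrt\Lambda$. Apply Theorem 2(i) and Corollary 2. □

**Remark** The accelerated schedule has to violate the condition $\psi_j\le1-k$ of [7]. Indeed, that condition means $\lambda_j\le1$. The estimates on $p_n$ behind Theorem 2(iii) use only $\Omega_j,\phi_j\in[0,\eta]$ and an upper bound on $\lambda_j$. With the upper bound $1$, they give $\max_{|1-a|\le1}|ap_n(a)|\ge c/\sqrt n$. Hence $E_n^{\rm aff}\ge cL/\sqrt n$ for every $n\ge1$ under that condition.

The following example shows the effect on which Theorem 2(i) rests.

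**Example 1** Take $\eta=3/4$ and $d=4$. As $\omega\to0$, the block polynomial tends to

$$F(z)=1-4z+\tfrac{33}4z^2-\tfrac{77}8z^3+\tfrac{343}{64}z^4 .$$

For real $y\to0$ we have $|F(\mathrm iy)|^2=1-\frac12y^2+O(y^4)$, whereas four Mann steps give $|1-\mathrm iy|^8=1+4y^2+O(y^4)$. Thus a block of long inertial steps damps slow rotations, while long Mann steps amplify them.

## 5 Conclusions

We considered prescribed schedules whose inertial parameters lie in $[0,\eta]$ with $\eta<1$. For $n\ge(1-k)^{-2}$, the best worst-case last-iterate residual of the general inertial Mann algorithm is of order $1/((1-k)\sqrt n)$, up to a factor $\sqrt{1+\log(1/(1-k))}$. On affine mappings, a power of $1-k$ can be gained for large $n$ exactly when $\eta>1/2$. For $k$ close to $1$, any schedule that achieves such a gain at infinitely many steps diverges on a nonlinear mapping of the same class.

We have not determined whether the logarithm in Corollary 1 can be removed. The best exponent $\delta$ in Theorem 2(i) is also open; by Theorem 2(iii), it is at most $1/2$. Our lower bounds do not cover inertial parameters tending to $1$, or parameters chosen from the iterates.
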